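\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bM}{\bm{M}}

\title{Optimal Spectral Bounds for Intermediate Variables Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor decomposition-based (TDB) models for knowledge graph completion depend heavily on regularization. Xiao and Cao introduced intermediate variables regularization (IVR) and justified it as an upper bound on the overlapped trace norm of the predicted tensor. We show that IVR controls much more, and we determine how much. For Tucker models, the trace norm in the second of their two bounds can be replaced by the Schatten-$4/5$ quasi-norm with the same constant, and no smaller exponent is possible. The same bound holds with the tensor nuclear norm for every core tensor. We then find, up to dimension-free constants, the largest function of the singular values of an unfolding that IVR dominates. We do this for Tucker models with any power $\alpha$ of the norms, and for models with arbitrarily many blocks of any given size when $2\le\alpha\le3$. The bounds are matched for every spectrum. With a trainable core and arbitrarily many blocks, IVR induces exactly a multiple of the tensor nuclear norm at $\alpha=3$, and induces no penalty when $\alpha>3$.
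\end{abstract}

\section{Introduction}
The facts in a knowledge graph are triplets made of a head entity, a relation and a tail entity, so they form a partly observed tensor of order three. Knowledge graph completion (KGC) asks for scores on the unobserved entries. Tensor decomposition-based (TDB) models obtain these scores by contracting a core tensor with entity and relation embeddings.

Such models have enough parameters to memorize their training data, so the choice of regularizer matters. \citet{xiao} wrote the common TDB models as sums of Tucker blocks with a shared core. They proposed intermediate variables regularization (IVR), which penalizes the $\alpha$-th power of the Frobenius norm of the embeddings and of their partial products. Their main theoretical result splits IVR into two halves and bounds each from below by the overlapped trace norm. They showed that the first bound is tight for Tucker models and that the second need not be. They obtained a stronger bound, by the tensor nuclear norm, for the CP core only.

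This leaves open what IVR really controls. We show that for Tucker models the second half is a nonconvex rank surrogate. It forces the $i$-th singular value of each unfolding to decay like $i^{-5/4}$, whereas a trace norm bound gives $i^{-1}$. The gain is specific to tensors: if one unfolding has rank $r$, another has rank at least $\sqrt r$, and IVR pays for both. A quantitative form of this observation, together with matching constructions, gives the best spectral lower bound for the whole regularizer.

Our contributions are as follows.
\begin{enumerate}[1.]
\item We strengthen the trace norm bound to the Schatten-$4/5$ quasi-norm and to the tensor nuclear norm, for every core. The exponent, the constants and the dependence on the number of blocks are optimal (Theorem~\ref{t1}).
\item We determine, up to dimension-free constants, the least value of IVR compatible with any prescribed singular values. This is done for one block (Theorem~\ref{t2}) and for many blocks (Theorem~\ref{t3}).
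\item We identify $\alpha=3$ as the critical power and compute the induced penalty there exactly (Proposition~\ref{p1}). We also give a guarantee for the weighted form of IVR used in training (Proposition~\ref{p2}).
\end{enumerate}

\section{Related Work}
\paragraph{Tensor Decomposition Based Models}
CP \citep{lacroix} and ComplEx \citep{trouillon} use many blocks with a small fixed core, while TuckER \citep{balazevic} uses one block with a large trained core. \citet{xiao} treat these and other models together as block-term decompositions \citep{delathauwer} with a shared core. We use their framework and their regularizer unchanged.

\paragraph{Regularization}
The closest results are Propositions 1--3 of \citet{xiao}, recalled in Section~\ref{s32}. For CP, the penalties induced by norms of the factors are well understood. Squared norms induce an $\ell_{2/3}$ penalty on the weights of the rank-one terms \citep{bazerque,lacroix}. \citet{fan} showed that $\alpha$-th powers induce an $\ell_{\alpha/3}$ penalty, which is the tensor nuclear norm at $\alpha=3$. DURA induces the nuclear norm when the relation matrices are diagonal \citep{zhang,wang}. These arguments work one rank-one term at a time. They do not cover a general core, which IVR never penalizes on its own.

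\paragraph{Tensor Norms and Quasi-Norms}
The overlapped trace norm was analyzed by \citet{tomioka}, and the tensor nuclear norm by \citet{friedland}. \citet{hu} compared the two and showed that the nuclear norm dominates the trace norm of each unfolding. Our nuclear norm estimate uses the expansion into fibers from Lemma 5.1 of that paper. Obtaining Schatten quasi-norms from products of factors is a known device for matrices \citep{shang}. Lorentz sequence norms and the dyadic estimates we use for them are standard in interpolation theory \citep{bergh}.

\section{Methods}
Sections~\ref{s31} and~\ref{s32} recall the model, the regularizer and the known bounds. Section~\ref{s33} states our results, whose proofs are in Appendix~\ref{app}.

\subsection{General Form}\label{s31}
A \emph{decomposition} with $N$ blocks of size $P$ is an expression
\begin{equation}\label{model}
\bX=\sum_{d=1}^{N}\bW\times_1\bH_d\times_2\bR_d\times_3\bT_d .
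\end{equation}
Here $\bW\in\mathbb R^{P\times P\times P}$ is the core and $\times_n$ is the mode-$n$ product. The real matrices $\bH_d,\bR_d,\bT_d$ have $P$ columns, and their rows are indexed by head entities, relations and tail entities. The embedding dimension is $D=NP$. A Tucker model has $N=1$, and CP has $P=1$ and $\bW=1$.

Our lower bounds hold for every decomposition, so they cover fixed cores and the constraint $\bH_d=\bT_d$. Optimality always refers to the general form \eqref{model}, in which the core, the factors and the numbers of entities and relations may be chosen. Smaller cores and factors are padded with zeros without comment.

Write $\bX_{(n)}$ for the mode-$n$ unfolding. For a matrix $\bZ$, let $\sigma(\bZ)=(\sigma_1,\sigma_2,\dots)$ be its singular values in nonincreasing order, followed by zeros, and let $\|\bZ\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$. This quantity is nonincreasing in $p$ and is the trace norm at $p=1$. Set
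\[
L_p(\bX;\alpha)=\sum_{n=1}^3\|\bX_{(n)}\|_{S_p}^{\alpha/2}.
\]
The tensor nuclear norm $\|\bX\|_*$ is the minimum of $\sum_l s_l$ over all expressions $\bX=\sum_l s_l\,\bm x_l\otimes\bm y_l\otimes\bm z_l$ with unit vectors and $s_l>0$.

\subsection{Intermediate Variables Regularization}\label{s32}
For a block $\bY=\bW\times_1\bH\times_2\bR\times_3\bT$, define
\begin{align*}
h_1&=\|\bH\|_F,& u_1&=\|\bW\times_1\bH\|_F,& v_1&=\|\bW\times_2\bR\times_3\bT\|_F,\\
h_2&=\|\bR\|_F,& u_2&=\|\bW\times_2\bR\|_F,& v_2&=\|\bW\times_1\bH\times_3\bT\|_F,\\
h_3&=\|\bT\|_F,& u_3&=\|\bW\times_3\bT\|_F,& v_3&=\|\bW\times_1\bH\times_2\bR\|_F.
\end{align*}
We suppress the block index $d$, and write $n',n''$ for the two modes other than $n$. Given $\alpha>0$ and $\lambda_1,\dots,\lambda_4>0$, IVR is $\reg=\reg_1+\reg_2$, where
\[
\reg_1=\sum_{d=1}^N\sum_{n=1}^3\big(\lambda_1h_n^\alpha+\lambda_4v_n^\alpha\big),\qquad
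\reg_2=\sum_{d=1}^N\sum_{n=1}^3\big(\lambda_2(h_{n'}h_{n''})^\alpha+\lambda_3u_n^\alpha\big).
\]
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest coefficients. Propositions 1 and 2 of \citet{xiao} state that
\begin{equation}\label{old}
\reg_1\ge2\sqrt{\lambda_1\lambda_4}\,L_1(\bX;\alpha),\qquad
\reg_2\ge2\sqrt{\lambda_2\lambda_3}\,L_1(\bX;\alpha).
\end{equation}
Their Proposition 3 gives $\reg_1\ge6\sqrt{\lambda_1\lambda_4}\|\bX\|_*$ for CP with $\alpha=2$.

The inequalities \eqref{old} need the hypothesis that $N=1$ or $\alpha\le2$, as Section~\ref{s41} shows. The excluded case matters in practice: the settings selected by \citet{xiao} have $\alpha\in\{2.25,3\}$ and $N\ge500$ for every model except TuckER. Our results cover this case.

\subsection{Theoretical Analysis}\label{s33}
We start with bounds whose constants are exact. Let $\theta_N(t)=\min\{1,N^{1-t}\}$, which equals $1$ when $N=1$ or $t\le1$.

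\begin{theorem}\label{t1}
Let $\alpha>0$ and $4/5\le p\le1$. Every decomposition \eqref{model} satisfies
\begin{align}
\reg_2&\ge2\sqrt{\lambda_2\lambda_3}\;\theta_N\big(\tfrac{\alpha}{2p}\big)\,L_p(\bX;\alpha),\label{b1}\\
\reg_2&\ge6\sqrt{\lambda_2\lambda_3}\;\theta_N\big(\tfrac{\alpha}{2}\big)\,\|\bX\|_*^{\alpha/2},\label{b2}\\
\reg_1&\ge2\sqrt{\lambda_1\lambda_4}\;\theta_N\big(\tfrac{\alpha}{2}\big)\,L_1(\bX;\alpha).\label{b3}
\end{align}
For all values of $N,P,\alpha,p$ and the coefficients, each inequality is an equality for some decomposition of a nonzero tensor. The exponent $4/5$ is optimal even for the full regularizer: if $p<4/5$, then $L_p(\bX;\alpha)$ is unbounded over Tucker decompositions of all sizes with $\reg\le12\lambda_{\max}$.
\end{theorem}

For Tucker models, \eqref{b1} puts $L_{4/5}$ in place of $L_1$ at no cost. In particular, the second bound in \eqref{old} is then strict for every tensor of rank at least two. Inequality \eqref{b2} also implies that bound whenever it is valid, because $3\|\bX\|_*^{\alpha/2}\ge L_1(\bX;\alpha)$. Both gains can be arbitrarily large (Section~\ref{s42}). Inequality \eqref{b3} is the corrected form of the first bound in \eqref{old}.

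\paragraph{The Best Spectral Bound}
We now allow arbitrary functions of the singular values. A \emph{spectrum} is a nonincreasing nonnegative sequence $\sigma$ with finitely many nonzero terms. Define
\[
\Theta_{N,P}(\sigma)=\inf\{\reg:\ \text{decompositions with $N$ blocks of size $P$ and }\sigma(\bX_{(1)})=\sigma\}.
\]
By symmetry of the modes, $\reg\ge\frac13\sum_n\Theta_{N,P}(\sigma(\bX_{(n)}))$. Conversely, any valid bound $\reg\ge\sum_nf_n(\sigma(\bX_{(n)}))$ with $f_n\ge0$ has $f_n\le\Theta_{N,P}$. Finding $\Theta_{N,P}$ therefore settles all bounds of overlapped type, up to a factor of three.

For one block the answer involves two Lorentz quasi-norms. Put
\[
\Lambda(\sigma)=\Big(\sum_ii^{-1/6}\sigma_i^{2/3}\Big)^{3/2},\qquad
\Gamma(\sigma)=\sum_ii^{-1/4}\sigma_i,
\]
\[
G(\sigma)=\max\Big\{\Lambda(\sigma)^{1/3},\ \Lambda(\sigma)^{1/2},\ \big(\|\sigma\|_1\,\Gamma(\sigma)\big)^{1/3}\Big\}.
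\]

\begin{theorem}\label{t2}
There is an absolute constant $C$ such that, for all $\alpha>0$, all $P$ and every spectrum $\sigma$ with at most $P$ nonzero terms,
\[
\lambda_{\min}\big(G(\sigma)/\sqrt2\big)^\alpha\le\Theta_{1,P}(\sigma)\le12\lambda_{\max}\big(C\,G(\sigma)\big)^\alpha .
\]
\end{theorem}

Theorem~\ref{t2} improves on \eqref{old} even for the trace norm. The two halves of IVR together grow faster than the power $\alpha/2$ that each gives separately.

\begin{corollary}\label{c1}
Fix $\alpha$ and the coefficients. There is $c>0$ such that $\reg\ge c\,\|\bX_{(n)}\|_{S_1}^{\beta}$ for all Tucker decompositions, of all sizes, if and only if $\alpha/3\le\beta\le3\alpha/5$.
\end{corollary}

For many blocks and $\alpha>2$, the bounds of Theorem~\ref{t1} deteriorate as $N$ grows. The full regularizer has no such loss up to $\alpha=3$.

\begin{theorem}\label{t3}
Let $2\le\alpha\le3$. Set $q=\alpha/3$, $p=\max\{4/5,q\}$, $\gamma=1-q/p$, and
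\[
\Psi_P(\sigma)=\sum_i\big(\sigma_i+\sigma_i^p+\min\{i,P\}^{-\gamma}\sigma_i^q\big).
\]
For every $P$ and every spectrum $\sigma$,
\begin{align*}
\Theta_{N,P}(\sigma)&\ge\tfrac14\lambda_{\min}\Psi_P(\sigma)&&\text{for all }N,\\
\Theta_{N,P}(\sigma)&\le432\,\lambda_{\max}\Psi_P(\sigma)&&\text{for all }N\ge\textstyle\sum_i\lceil\sigma_i\rceil.
\end{align*}
\end{theorem}

At $\alpha=2$, for example, the best bound independent of $N$ is, up to constants,
\[
\sum_i\sigma_i+\sum_i\sigma_i^{4/5}+\sum_i\min\{i,P\}^{-1/6}\sigma_i^{2/3}.
\]
The bound \eqref{old} accounts for the first sum only. The block size enters only through the weights in the last sum. For the CP core that sum is already controlled by the results of \citet{bazerque} and \citet{fan}.

\paragraph{The Critical Power}
The range of $\alpha$ in Theorem~\ref{t3} cannot be extended upward. At its endpoints there are exact formulas for each tensor. Let $\kappa=3(\lambda_1^2\lambda_3/4)^{1/3}$.

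\begin{proposition}\label{p1}
Fix $P$ and $\bX$. Take infima over all decompositions of $\bX$ with blocks of size $P$, with any core and any $N$.
\begin{enumerate}[(a)]
\item If $\alpha=2$, then $\inf\reg_2=6\sqrt{\lambda_2\lambda_3}\,\|\bX\|_*$.
\item If $\alpha=3$, then $\inf\reg=3\kappa\|\bX\|_*$.
\item If $\alpha>3$, then $\inf\reg=0$. This remains true for any fixed core that can represent $\bX$.
\end{enumerate}
\end{proposition}

\paragraph{The Weighted Version}
Training uses a sampled form of IVR. For a triplet $(i,j,k)$, let $\reg(i,j,k)$ be $\reg$ with each $\bH_d,\bR_d,\bT_d$ replaced by its $i$-th, $j$-th and $k$-th row, respectively. Let $\mu$ be any distribution on triplets, such as the empirical one, with marginals $\mu_1,\mu_2,\mu_3$. As for the weighted trace norm \citep{salakhutdinov,lacroix}, rescale by the marginals: $\widetilde{\bX}_{ijk}=\sqrt{\mu_1(i)\mu_2(j)\mu_3(k)}\,\bX_{ijk}$.

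\begin{proposition}\label{p2}
For $\alpha\ge2$ and $4/5\le p\le1$, every decomposition satisfies
\[
\mathbb E_\mu\,\reg(i,j,k)\ge\kappa\max\Big\{\theta_N\big(\tfrac{\alpha}{3p}\big)\sum_{n=1}^3\|\widetilde{\bX}_{(n)}\|_{S_p}^{\alpha/3},\ \ 3\,\theta_N\big(\tfrac\alpha3\big)\|\widetilde{\bX}\|_*^{\alpha/3}\Big\}.
\]
\end{proposition}

No independence between $i$, $j$ and $k$ is assumed. For $\alpha\le3$ and $p=\max\{4/5,\alpha/3\}$, both factors $\theta_N$ equal $1$.

\section{Examples}
We report no experiments, since the method itself is unchanged. Section~\ref{s41} examines the dependence on $N$, and Section~\ref{s42} compares the old and new bounds on explicit tensors. Throughout this section all $\lambda_i=1$.

\subsection{The Number of Blocks}\label{s41}
Take CP with $\bH_d=\bR_d=\bT_d=\bm e_d$, the standard basis vectors. Then $\reg_1=\reg_2=6N$, while $2L_1(\bX;\alpha)=6N^{\alpha/2}$. Both inequalities in \eqref{old} therefore fail when $\alpha>2$ and $N\ge2$. At $\alpha=2$ both are equalities. The tensor with $N=2$ is the one used by \citet{xiao} to show that their second bound is not attained, so that claim should be read as a statement about one block.

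\subsection{Comparison of the Bounds}\label{s42}
Let $\alpha=2$. Let $\bM_m\in\mathbb R^{m^2\times m\times m}$ have a $1$ at each position $((j,k),j,k)$ and zeros elsewhere. Its first unfolding has $m^2$ singular values equal to $1$. The other two have $m$ singular values equal to $\sqrt m$. For Tucker decompositions of $\bM_m$,
\[
\eqref{old}\text{ gives }\reg_2\ge2m^2+4m^{3/2},\qquad
\eqref{b1}\text{ gives }\reg_2\ge2m^{5/2}+4m^{7/4}.
\]
Choose the factors to be multiples of identity matrices, with $h_2h_3=m$ and $h_1h_2=h_1h_3=m^{5/4}$. This gives $\reg_2=4m^{5/2}+2m^2$. The new bound is thus within a factor of two of the optimum, and the old one is too small by a factor of order $\sqrt m$. The nuclear norm misses this effect too, since $\|\bM_m\|_*=m^2$.

Next let $\bX$ be the tensor of the trilinear form $\Tr(\bm A\bm B\bm C)$ on $m\times m$ matrices. It has $m^3$ entries equal to $1$, and $|\Tr(\bm A\bm B\bm C)|\le\|\bm A\|_F\|\bm B\|_F\|\bm C\|_F$. Hence $\|\bX\|_*=m^3$, as shown by \citet{derksen}. Each unfolding has $m^2$ singular values equal to $\sqrt m$. For every $N$, \eqref{old} gives $\reg_2\ge6m^{5/2}$, and \eqref{b2} gives $\reg_2\ge6m^3$. The latter is the exact infimum over all $N$, by Proposition~\ref{p1}.

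\section{Conclusion}
IVR is a stronger low-rank penalty than its trace norm analysis suggests. It controls the tensor nuclear norm for every core, and the Schatten quasi-norms of the unfoldings down to the exponent $4/5$. Theorems~\ref{t2} and~\ref{t3} give its best spectral lower bounds for one block and for many blocks. Their constants depend on $\alpha$ and on the coefficients, and we have not optimized them. For intermediate $N$ we have lower bounds on $\Theta_{N,P}$ but no matching construction for every spectrum. A particular fixed core, or tied head and tail embeddings, may also admit stronger bounds than the general form.

\begin{thebibliography}{99}
\bibitem[Bala\v{z}evi\'c et~al.(2019)]{balazevic} I.~Bala\v{z}evi\'c, C.~Allen and T.~Hospedales. TuckER: Tensor factorization for knowledge graph completion. \emph{EMNLP}, 2019.
\bibitem[Bazerque et~al.(2013)]{bazerque} J.~A. Bazerque, G.~Mateos and G.~B. Giannakis. Rank regularization and Bayesian inference for tensor completion and extrapolation. \emph{IEEE Trans. Signal Process.}, 2013.
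\bibitem[Bergh and L\"ofstr\"om(1976)]{bergh} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.
\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[De~Lathauwer(2008)]{delathauwer} L.~De~Lathauwer. Decompositions of a higher-order tensor in block terms, Part II. \emph{SIAM J. Matrix Anal. Appl.}, 2008.
\bibitem[Derksen(2016)]{derksen} H.~Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 2016.
\bibitem[Fan et~al.(2023)]{fan} J.~Fan, L.~Ding, C.~Yang, Z.~Zhang and M.~Udell. Euclidean-norm-induced Schatten-$p$ quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis. \emph{TMLR}, 2023.
\bibitem[Friedland and Lim(2018)]{friedland} S.~Friedland and L.-H. Lim. Nuclear norm of higher-order tensors. \emph{Math. Comp.}, 87:1255--1281, 2018.
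\bibitem[Horn and Johnson(1991)]{horn} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem[Hu(2014)]{hu} S.~Hu. Relations of the nuclear norms of a tensor and its matrix flattenings. arXiv:1412.2443, 2014.
\bibitem[Lacroix et~al.(2018)]{lacroix} T.~Lacroix, N.~Usunier and G.~Obozinski. Canonical tensor decomposition for knowledge base completion. \emph{ICML}, 2018.
\bibitem[Salakhutdinov and Srebro(2010)]{salakhutdinov} R.~Salakhutdinov and N.~Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. \emph{NeurIPS}, 2010.
\bibitem[Shang et~al.(2016)]{shang} F.~Shang, Y.~Liu and J.~Cheng. Tractable and scalable Schatten quasi-norm approximations for rank minimization. \emph{AISTATS}, 2016.
\bibitem[Tomioka et~al.(2011)]{tomioka} R.~Tomioka, T.~Suzuki, K.~Hayashi and H.~Kashima. Statistical performance of convex tensor decomposition. \emph{NeurIPS}, 2011.
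\bibitem[Trouillon et~al.(2017)]{trouillon} T.~Trouillon et al. Knowledge graph completion via complex tensor factorization. \emph{JMLR}, 2017.
\bibitem[Uchiyama(2006)]{uchiyama} M.~Uchiyama. Subadditivity of eigenvalue sums. \emph{Proc. Amer. Math. Soc.}, 2006.
\bibitem[Wang et~al.(2022)]{wang} J.~Wang, Z.~Zhang, Z.~Shi, J.~Cai, S.~Ji and F.~Wu. Duality-induced regularizer for semantic matching knowledge graph embeddings. arXiv:2203.12949, 2022.
\bibitem[Xiao and Cao(2024)]{xiao} C.~Xiao and Y.~Cao. Knowledge graph completion by intermediate variables regularization. \emph{NeurIPS}, 2024. arXiv:2506.02749.
\bibitem[Zhang et~al.(2020)]{zhang} Z.~Zhang, J.~Cai and J.~Wang. Duality-induced regularizer for tensor factorization based knowledge graph completion. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We begin with three lemmas. The first collects known facts about matrices.

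\begin{lemma}\label{l1}
Let $\omega_1\ge\omega_2\ge\dots\ge0$, and let all matrices have compatible sizes.
\begin{enumerate}[(a)]
\item For $q>0$, $\sum_i\omega_i\sigma_i(\bm A_1\cdots\bm A_m)^q\le\sum_i\omega_i\prod_{l=1}^m\sigma_i(\bm A_l)^q$.
\item For $0<q\le1$, the map $\bm A\mapsto\sum_i\omega_i\sigma_i(\bm A)^q$ is subadditive.
\item For $0<q\le2$, $\|\bm A\|_{S_q}^q$ is at most the sum of the $q$-th powers of the Euclidean norms of the columns of $\bm A$.
\end{enumerate}
\end{lemma}
\begin{proof}
By summation by parts, it suffices to prove (a) and (b) for unweighted sums over $i\le k$. Then (a) is the standard consequence of Horn's inequality $\prod_{i\le k}\sigma_i(\bm A\bm B)\le\prod_{i\le k}\sigma_i(\bm A)\sigma_i(\bm B)$, since weak log-majorization implies weak majorization of $q$-th powers \citep[Section 3.3]{horn}.

For (b), which is contained in \citet{uchiyama}, use Rotfel'd's inequality $\|\bm A+\bm B\|_{S_q}^q\le\|\bm A\|_{S_q}^q+\|\bm B\|_{S_q}^q$ \citep[Section IV.2]{bhatia}. Apply it to $\bm\Pi\bm A$ and $\bm\Pi\bm B$, where $\bm\Pi$ projects onto the top $k$ left singular vectors of $\bm A+\bm B$. Multiplying by $\bm\Pi$ leaves rank at most $k$ and increases no singular value.

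For (c), the diagonal of $\bm A^T\bm A$ is a doubly stochastic image of its eigenvalues, and $t\mapsto t^{q/2}$ is concave.
\end{proof}

For a block, put
\[
Q_n=u_nh_{n'}h_{n''},\qquad \rho=\max_n\max\{h_n,\ h_{n'}h_{n''},\ u_n,\ v_n\}.
\]
Then $Q_n\le\min\{\rho^2,\rho^3\}$. The contribution of the block to $\reg$ has twelve terms, so it lies in the interval
\begin{equation}\label{rho}
\big[\lambda_{\min}\rho^\alpha,\ 12\lambda_{\max}\rho^\alpha\big].
\end{equation}
The next lemma contains the main estimates.

\begin{lemma}\label{l2}
Let $\bY=\bW\times_1\bH\times_2\bR\times_3\bT$ and $\sigma=\sigma(\bY_{(1)})$. Then
\begin{enumerate}[(a)]
\item $\|\sigma\|_1\le h_1v_1$ and $\|\bY\|_*\le Q_1$;
\item $\|\bY_{(1)}\|_{S_{4/5}}\le\sqrt{Q_2Q_3}$;
\item $\Lambda(\sigma)\le2\min\{\rho^2,\rho^3\}$ and $\|\sigma\|_1\Gamma(\sigma)\le2\rho^3$.
\end{enumerate}
The same statements hold after any permutation of the modes.
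\end{lemma}
\begin{proof}
Append zero rows so that each factor has at least $P$ rows. Write $\bH=\bm U\diag(a)\bm V^T$, where $\bm U$ has orthonormal columns, $\bm V$ is orthogonal and $a\ge0$. Do the same for $\bR$ and $\bT$. Move the three orthogonal matrices into the core and drop the three left isometries. This preserves $h_n,u_n,v_n$ and the spectra of the unfoldings, and it does not decrease the nuclear norm. We may therefore assume that
\[
\bH=\diag(a),\quad\bR=\diag(b),\quad\bT=\diag(c),\qquad\bY_{ijk}=\bW_{ijk}a_ib_jc_k .
\]
Let $\bZ$ be the matrix with columns $b_jc_k\bW_{:jk}$. Then $\bY_{(1)}=\bH\bZ$ and $\|\bZ\|_F=v_1$.

(a) The first inequality, which is the one used by \citet{xiao}, follows from Lemma~\ref{l1}(a) and Cauchy--Schwarz. For the second, write $\bY=\sum_{j,k}b_jc_k(\bH\bW_{:jk})\otimes\bm e_j\otimes\bm e_k$. Cauchy--Schwarz gives
\[
\|\bY\|_*\le\sum_{j,k}b_jc_k\|\bH\bW_{:jk}\|_2\le h_2h_3u_1 .
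\]

(b) Let $w_{jk}=\|\bW_{:jk}\|_2$, so that $u_2^2=\sum_{j,k}w_{jk}^2b_j^2$ and $u_3^2=\sum_{j,k}w_{jk}^2c_k^2$. By Lemma~\ref{l1}(c) and H\"older's inequality,
\[
\|\bZ\|_{S_{4/3}}^{4/3}\le\sum_{j,k}(w_{jk}b_jc_k)^{4/3}
=\sum_{j,k}(w_{jk}^2b_j^2)^{1/3}(w_{jk}^2c_k^2)^{1/3}(b_j^2c_k^2)^{1/3}
\le(u_2u_3h_2h_3)^{2/3}.
\]
Since $\frac54=\frac12+\frac34$, Lemma~\ref{l1}(a) and H\"older's inequality give
\[
\|\bH\bZ\|_{S_{4/5}}\le h_1\|\bZ\|_{S_{4/3}}\le h_1\sqrt{u_2u_3h_2h_3}=\sqrt{Q_2Q_3}.
\]

(c) We use a different factorization. Let $\bZ'$ have columns $\max\{b_j,c_k\}\bW_{:jk}$, and let $\bm\Delta$ be the diagonal matrix with entries $\min\{b_j,c_k\}$, indexed by pairs $(j,k)$. Then
\[
\bY_{(1)}=\bH\bZ'\bm\Delta,\qquad
\|\bZ'\|_F^2\le u_2^2+u_3^2\le2\rho^2,\qquad
\|\bH\bZ'\|_F^2\le v_2^2+v_3^2\le2\rho^2 .
\]
Let $\nu=\sigma(\bm\Delta)$, $n_b(t)=\#\{j:b_j^2>t\}$ and $n_c(t)=\#\{k:c_k^2>t\}$. Exactly $n_b(t)n_c(t)$ of the numbers $\nu_i^2$ exceed $t$. Also $\int_0^\infty n_b=h_2^2$ and $\int_0^\infty n_c=h_3^2$. Hence
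\begin{equation}\label{count}
\sum_ii^{-1/2}\nu_i^2=\int_0^\infty\sum_{i\le n_b(t)n_c(t)}i^{-1/2}\,dt
\le2\int_0^\infty\sqrt{n_b(t)n_c(t)}\,dt\le2h_2h_3 .
\end{equation}
By Lemma~\ref{l1}(a), H\"older's inequality and \eqref{count},
\[
\Lambda(\sigma)^{2/3}\le\sum_i\big(\sigma_i(\bH)^2\big)^{1/3}\big(\sigma_i(\bZ')^2\big)^{1/3}\big(i^{-1/2}\nu_i^2\big)^{1/3}
\le\big(4\rho^2h_1^2h_2h_3\big)^{1/3}.
\]
The first claim follows because $h_1^2h_2h_3=(h_1h_2)(h_1h_3)\le\min\{\rho^2,\rho^4\}$. In the same way,
\[
\Gamma(\sigma)\le\sum_i\sigma_i(\bH\bZ')\,i^{-1/4}\nu_i\le2\rho\sqrt{h_2h_3}.
\]
Multiplying by $\|\sigma\|_1\le h_1\rho$ gives $\|\sigma\|_1\Gamma(\sigma)\le2\rho^2\sqrt{h_1^2h_2h_3}\le2\rho^3$.
\end{proof}

\begin{lemma}\label{l3}
For $\beta>0$ and $4/5\le p\le1$, every decomposition satisfies
\[
\sum_{d=1}^N\sum_{n=1}^3Q_n^\beta\ge\max\Big\{\theta_N(\beta/p)\sum_{n=1}^3\|\bX_{(n)}\|_{S_p}^\beta,\ \ 3\,\theta_N(\beta)\|\bX\|_*^\beta\Big\}.
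\]
\end{lemma}
\begin{proof}
Let $\bY_d$ be the blocks. For $t>0$ and $x_d\ge0$ we have $\sum_dx_d^t\ge\theta_N(t)(\sum_dx_d)^t$, by subadditivity if $t\le1$ and by convexity if $t>1$. With Lemma~\ref{l1}(b) and the triangle inequality, this gives
\begin{equation}\label{sum}
\sum_d\|(\bY_d)_{(n)}\|_{S_p}^\beta\ge\theta_N(\beta/p)\|\bX_{(n)}\|_{S_p}^\beta,\qquad
\sum_d\|\bY_d\|_*^\beta\ge\theta_N(\beta)\|\bX\|_*^\beta .
\end{equation}
For each block, Lemma~\ref{l2}(a) gives $\sum_nQ_n^\beta\ge3\|\bY_d\|_*^\beta$. The AM--GM inequality and Lemma~\ref{l2}(b) give
\[
\sum_nQ_n^\beta\ge\sum_n(Q_{n'}Q_{n''})^{\beta/2}\ge\sum_n\|(\bY_d)_{(n)}\|_{S_p}^\beta .
\]
Sum over $d$ and apply \eqref{sum}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
By AM--GM, $\reg_2\ge2\sqrt{\lambda_2\lambda_3}\sum_{d,n}Q_n^{\alpha/2}$, so Lemma~\ref{l3} gives \eqref{b1} and \eqref{b2}. Likewise $\reg_1\ge2\sqrt{\lambda_1\lambda_4}\sum_{d,n}(h_nv_n)^{\alpha/2}$, so Lemma~\ref{l2}(a) and \eqref{sum} give \eqref{b3}.

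For equality, take a scalar core $w>0$. Let $\bH_d=\bR_d=\bT_d=\bm e_d$ for $d\le k$, and let the other factors be zero. Then $\|\bX_{(n)}\|_{S_p}=k^{1/p}w$ and $\|\bX\|_*=kw$. If $w^\alpha=\lambda_2/\lambda_3$, then $\reg_2=6k\sqrt{\lambda_2\lambda_3}\,w^{\alpha/2}$. If $w^\alpha=\lambda_1/\lambda_4$, then $\reg_1=6k\sqrt{\lambda_1\lambda_4}\,w^{\alpha/2}$. Each inequality becomes an equality with $k=1$ if the argument of $\theta_N$ is at most $1$, and with $k=N$ otherwise.

For the last claim, consider the block
\begin{equation}\label{gadget}
\bW=m^{-1/2}\bM_m,\qquad\bH=\frac tm\bm I_{m^2},\qquad\bR=\bT=\frac t{\sqrt m}\bm I_m,\qquad0<t\le1,
\end{equation}
with $\bM_m$ as in Section~\ref{s42}. Since $\|\bW\|_F=\sqrt m$,
\[
h_n=t,\quad u_1=t/\sqrt m,\quad u_2=u_3=t,\quad v_1=t^2/\sqrt m,\quad v_2=v_3=t^2/m .
\]
Thus $\rho=t$, and the block equals $t^3m^{-5/2}\bM_m$. At $t=1$ we have $\reg\le12\lambda_{\max}$, while $\|\bX_{(1)}\|_{S_p}=m^{2/p-5/2}$ is unbounded if $p<4/5$.
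\end{proof}

For a list $\tau$ of $m^2$ nonnegative numbers, let $\bM_m[\tau]$ be $\bM_m$ with its ones replaced by the entries of $\tau$. Its first unfolding has singular values $\tau$. A \emph{direct sum} places tensors on disjoint coordinates in all three modes. The singular values of an unfolding of a direct sum are those of the summands taken together.

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
Lemma~\ref{l2}(c) gives $G(\sigma)\le\sqrt2\rho$, and the lower bound follows from \eqref{rho}. For the upper bound we may assume $\sigma\ne0$. It suffices to build a block with spectrum $\sigma$ and $\rho\le C\,G(\sigma)$.

\emph{Step 1: grouping the spectrum.} Split the positive integers into consecutive groups $I_0,I_1,\dots$ with $|I_l|=4^l$. Let $s_l$ be the largest $\sigma_i$ in $I_l$, and keep only the groups with $s_l>0$. Define
\[
A=\sum_l4^ls_l,\quad B=\sum_l8^{l/2}s_l,\quad
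E^{2/3}=\sum_l(32^{l/2}s_l)^{2/3},\quad F^{2/3}=\sum_l(4^ls_l)^{2/3}.
\]
Then $B\le A\le F\le E$. For $l\ge1$, each of the $4^{l-1}$ indices $i\in I_{l-1}$ has $i\le4^l$ and $\sigma_i\ge s_l$. Also $s_0=\sigma_1$. So for $q>0$ and $\delta\ge0$,
\[
\sum_l4^{l(1-\delta)}s_l^q\le5\sum_ii^{-\delta}\sigma_i^q .
\]
Taking $(q,\delta)=(1,0)$, $(1,\frac14)$ and $(\frac23,\frac16)$ gives $A\le5\|\sigma\|_1$, $B\le5\Gamma(\sigma)$ and $E\le5^{3/2}\Lambda(\sigma)$. Therefore
\[
g:=\max\{E^{1/3},E^{1/2},(AB)^{1/3}\}\le4G(\sigma).
\]
Next, $4^ls_l\le\min\{2^{l/2}B,\,2^{-l/2}E\}$. Use the first bound when $2^l\le E/B$ and the second otherwise. This bounds $F^{2/3}$ by two geometric series with ratio $2^{-1/3}$ and largest term at most $(BE)^{1/3}$. Since $2/(1-2^{-1/3})<10$, we get $F^2\le10^3BE$, and so
\begin{equation}\label{interp}
A^2F\le AF^2\le10^3(AB)E\le10^3g^5 .
\end{equation}

\emph{Step 2: the block.} Let $\bX=\bigoplus_l\bM_{2^l}[(\sigma_i)_{i\in I_l}]$, so that $\sigma(\bX_{(1)})=\sigma$. The $l$-th summand has squared Frobenius norm at most $4^ls_l^2$. Let
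\[
\pi_l=\frac14\left(\frac{4^ls_l}{A}+\frac{8^{l/2}s_l}{B}+\frac{(32^{l/2}s_l)^{2/3}}{E^{2/3}}+\frac{(4^ls_l)^{2/3}}{F^{2/3}}\right).
\]
These numbers are positive and sum to $1$. For $x,y>0$ set
\[
\bH=\bigoplus_l\sqrt{x\pi_l/4^l}\;\bm I_{4^l},\qquad
\bR=\bT=\bigoplus_l\sqrt{y\pi_l/2^l}\;\bm I_{2^l},
\]
and $\bW=\bX\times_1\bH^{-1}\times_2\bR^{-1}\times_3\bT^{-1}$. Then $h_1^2=x$ and $h_2^2=h_3^2=y$. Bounding $\pi_l$ below by the appropriate one of its four terms gives
\begin{align*}
v_1^2&\le\sum_l\frac{16^ls_l^2}{x\pi_l}\le\frac{4A^2}{x},&
v_2^2=v_3^2&\le\sum_l\frac{8^ls_l^2}{y\pi_l}\le\frac{4B^2}{y},\\
u_1^2&\le\sum_l\frac{16^ls_l^2}{y^2\pi_l^2}\le\frac{16F^2}{y^2},&
u_2^2=u_3^2&\le\sum_l\frac{32^ls_l^2}{xy\pi_l^2}\le\frac{16E^2}{xy}.
\end{align*}

\emph{Step 3: choosing $x$ and $y$.} If $g\le1$, take $x=y=g^2$. Since $A,B,E,F\le g^3$, we get $\rho\le4g$.

If $g>1$, take $y=\min\{g,g^4/A^2\}$ and $x=g^2/y$. Since $A\le E\le g^2$, we have $1\le y\le g$. So all $h_n$ and $h_{n'}h_{n''}$ are at most $g$. Using $B^2\le AB\le g^3$, $F\le E\le g^2$ and \eqref{interp}, we obtain
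\begin{align*}
v_1^2&\le4A^2y/g^2\le4g^2,&
v_2^2&\le4\max\{B^2/g,\ A^2B^2/g^4\}\le4g^2,\\
u_2&\le4E/g\le4g,&
u_1&\le4\max\{F/g,\ A^2F/g^4\}\le4000g .
\end{align*}
In both cases $\rho\le16000\,G(\sigma)$.

\emph{Step 4: the size of the core.} The tensors $\bW$ and $\bX$ have the same support, which has at most $P$ elements. Delete their zero slices in each mode, together with the corresponding rows and columns of the diagonal factors. This preserves the spectrum and does not increase $\rho$. It leaves a core of size at most $P$ in each mode.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c1}}]
Let $\sigma=\sigma(\bX_{(n)})$. Lemma~\ref{l2}(b) gives $\|\sigma\|_1\le\rho^3$. In the notation of Step 1 above, $\|\sigma\|_1^3\le A^3\le A^2F\le10^3g^5$, and $g\le4G(\sigma)\le4\sqrt2\rho$. By \eqref{rho}, the bound holds for $\beta=\alpha/3$ and for $\beta=3\alpha/5$. It therefore holds for every $\beta$ between them.

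For the converse, use the upper bound in Theorem~\ref{t2}. A single nonzero singular value $s\le1$ has $G=s^{1/3}$, and letting $s\to0$ forces $\beta\ge\alpha/3$. The spectrum with $r$ terms equal to $r^{1/4}$ has $\|\sigma\|_1=r^{5/4}$, $\Gamma=O(r)$ and $\Lambda=O(r^{3/2})$. Thus $G=O(r^{3/4})$, and letting $r\to\infty$ forces $\beta\le3\alpha/5$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}}]
Note that $2/3\le q\le p\le1$ and $0\le\gamma\le1/6$.

\emph{Lower bound.} By Lemma~\ref{l1}(b), the map $\bZ\mapsto\Psi_P(\sigma(\bZ))$ is subadditive. In view of \eqref{rho}, it suffices to show that $\Psi_P(\sigma)\le4\rho^\alpha$ when $\sigma$ is the spectrum of one block. Lemma~\ref{l2}(b) gives $\|\sigma\|_{4/5}\le\min\{\rho^2,\rho^3\}$. Since $2\le\alpha\le3$ and $2p\le\alpha\le3p$,
\[
\sum_i\sigma_i\le\rho^\alpha,\qquad\sum_i\sigma_i^p\le\rho^\alpha .
\]
Write $\Lambda=\Lambda(\sigma)$. Monotonicity of $\sigma$ gives $\Lambda^{2/3}\ge i^{5/6}\sigma_i^{2/3}$, that is, $i^{5/4}\sigma_i\le\Lambda$. The unfolding of a block has rank at most $P$, and $-\gamma\le5q/4-1$. So by Lemma~\ref{l2}(c),
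\[
\sum_i\min\{i,P\}^{-\gamma}\sigma_i^q\le\sum_ii^{5q/4-1}\sigma_i^q
=\sum_ii^{-1/6}\sigma_i^{2/3}\big(i^{5/4}\sigma_i\big)^{q-2/3}\le\Lambda^q\le2\rho^\alpha .
\]
Adding the three estimates proves the claim.

\emph{Upper bound: a shared core.} Let $K\ge0$ be the largest integer with $\sum_{l=0}^K4^l\le P$. Then $P<6\cdot4^K$. All blocks will use the core
\[
\bW=\bigoplus_{l=0}^K2^{-l/2}\bM_{2^l}.
\]
Call $\rho^\alpha$ the \emph{cost} of a block. Let $k=4^l$ and $m=2^l$ with $l\le K$. Let $\tau$ be a list of $k$ numbers in $[0,s]$, where $0<k^{5/4}s\le1$. Use the factors in \eqref{gadget} with $t^3=k^{5/4}s$ on the columns of the $l$-th summand, and zeros on the other columns. Multiply $\bH$ on the left by $\diag(\tau/s)$, which cannot increase $\rho$. Contraction with any one of these factors annihilates the other summands of $\bW$. Hence
\begin{equation}\label{cost}
\bM_m[\tau]\text{ is a block of cost at most }(k^{5/4}s)^q\le1 .
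\end{equation}
In particular, a single value $z\le1$ can be realized at cost at most $z^q$. A single value $z>1$ is a sum of $\lceil z\rceil$ identical blocks with $k=1$, at total cost at most $2z$.

\emph{Upper bound: splitting the spectrum.} We divide $\sigma$ into lists, omit the lists that are entirely zero, and realize the others on disjoint coordinates. The resulting tensor has $\sigma(\bX_{(1)})=\sigma$ and uses at most $\sum_i\lceil\sigma_i\rceil$ blocks. If $q\ge4/5$, realize each value singly. The total cost is then at most $2\Psi_P(\sigma)$.

Suppose $q<4/5$, so that $p=4/5$ and $1-\gamma=5q/4$. Split the indices into consecutive groups of sizes $1,4,\dots,4^K,4^K,4^K,\dots$. Consider a group of size $k$ with largest value $s>0$.
\begin{itemize}
\item If $s>1$, realize its values singly. The cost is at most $2ks$.
\item If $k^{5/4}s\le1$, use one block. By \eqref{cost}, the cost is at most $k^{1-\gamma}s^q$.
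\item Otherwise, let $k'<k$ be the largest power of $4$ with $(k')^{5/4}s\le1$, and use $k/k'$ lists of length $k'$. Since $(4k')^{5/4}s>1$, the cost is at most $k/k'\le4ks^{4/5}$.
\end{itemize}
In every case the group costs at most $4k(s+s^p+k^{-\gamma}s^q)$.

The first group therefore costs at most $4\Psi_P(\sigma)$. For a later group, the preceding group has at least $k/4$ indices $i$, each with $\sigma_i\ge s$. These indices satisfy $\min\{i,P\}\le6k$, because $i\le k$ if $k<4^K$, and $P<6k$ if $k=4^K$. As $6^\gamma<2$, the group costs at most $32$ times the contribution of the preceding group to $\Psi_P(\sigma)$. The total cost is at most $36\Psi_P(\sigma)$, and \eqref{rho} gives $\reg\le432\lambda_{\max}\Psi_P(\sigma)$.
\end{proof}

The last two proofs pair the $\lambda_1$ terms with the $\lambda_3$ terms, using the three-term AM--GM inequality as in the CP arguments of \citet{lacroix} and \citet{fan}. For each block,
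\begin{equation}\label{cross}
\sum_n\big(\lambda_1h_n^\alpha+\lambda_3u_n^\alpha\big)
=\sum_n\Big(\frac{\lambda_1}2h_{n'}^\alpha+\frac{\lambda_1}2h_{n''}^\alpha+\lambda_3u_n^\alpha\Big)\ge\kappa\sum_nQ_n^{\alpha/3}.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{p1}}]
The lower bound in (a) is \eqref{b2}. The lower bound in (b) follows from \eqref{cross} and Lemma~\ref{l3} with $\beta=1$.

For the upper bounds, take a rank-one expansion attaining $\|\bX\|_*$ and a scalar core $w>0$. Realize a term of weight $s$ by $k$ identical blocks whose three factors have norm $t$, where $kwt^3=s$.

If $\alpha=2$, these blocks contribute $3s(\lambda_2t/w+\lambda_3w/t)$ to $\reg_2$. Take $k=\lceil sw^{-4}(\lambda_2/\lambda_3)^{3/2}\rceil$ and let $w\to0$. Then $t/w\to\sqrt{\lambda_3/\lambda_2}$, so the contribution tends to $6\sqrt{\lambda_2\lambda_3}\,s$.

If $\alpha=3$, they contribute $3s(\lambda_1/w+\lambda_3w^2)+O(1/k)$ to $\reg$. Take $w^3=\lambda_1/(2\lambda_3)$ and let $k\to\infty$. The contribution tends to $3\kappa s$. Summing over the finitely many terms proves (a) and (b).

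For (c), start from any decomposition. Replace each block by $k$ copies with all three factors multiplied by $k^{-1/3}$. The tensor and the core are unchanged, and $\reg$ is multiplied by at most $k^{1-\alpha/3}$. This tends to zero as $k\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p2}}]
Let $\widetilde{\bH}_d=\diag(\sqrt{\mu_1})\bH_d$, and define $\widetilde{\bR}_d$ and $\widetilde{\bT}_d$ in the same way from $\mu_2$ and $\mu_3$. With the core $\bW$, these factors decompose $\widetilde{\bX}$. Since $\alpha\ge2$, Jensen's inequality gives
\[
\mathbb E_\mu\|(\bH_d)_{i:}\|_2^\alpha\ge\|\widetilde{\bH}_d\|_F^\alpha,\qquad
\mathbb E_\mu\|\bW\times_1(\bH_d)_{i:}\|_F^\alpha\ge\|\bW\times_1\widetilde{\bH}_d\|_F^\alpha,
\]
and likewise in the other two modes. Discard the $\lambda_2$ and $\lambda_4$ terms, which are nonnegative. Then apply \eqref{cross} and Lemma~\ref{l3}, with $\beta=\alpha/3$, to the decomposition of $\widetilde{\bX}$.
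\end{proof}

\end{document}
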